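# Superlinear convergence of the conjugate gradient method by the pigeonhole principle

Claude

*Autonomous unpublished manuscript*

A short proof is given of Fortuna's theorem: the Conjugate Gradient Method converges superlinearly for a quadratic functional on a real Hilbert space whose Hessian is bounded, uniformly positive, and the sum of an algebraic and a compact operator. The proof starts from the classical minimizing property of the method and consists of one inequality and the pigeonhole principle. It uses neither weak convergence nor the spectral theory of compact operators.

For a bounded, uniformly positive Hessian $A$, the Conjugate Gradient Method (CGM) of Hestenes and Stiefel [5] converges at least linearly [2]. Hayes [4] showed that the convergence is superlinear when $A$ is the identity plus a compact operator. Fortuna [3] replaced the identity by an algebraic operator, that is, one annihilated by a nonzero polynomial $p$.

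Short proofs of such results follow two routes. In [3] the normalized gradients are observed to be orthonormal. Hence they tend weakly to zero, and their images under the compact operator $p(A)$ tend to zero in norm. A second lemma then converts the resulting limit of quotients into a limit of roots. Weak convergence plays the same part in recent work on minimal residual methods [1], [7, Theorem 3.3]. On the other route one locates the spectrum of $A$, constructs polynomials that are small on it, and passes from their values to operator norms. See [9] for compact perturbations of the identity and [6] for the general theory.

This note needs neither construction. We apply the minimizing property to the *difference of two normalized errors*. This shows that the moments of slow progress give well separated points of a totally bounded set, so we can simply count them. The use of the compact operator $p(A)$ is taken from [3]. Playing separated vectors against compactness is a device of F. Riesz [8], which I have not seen applied to CGM in this way.

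**Problem.** Let $H$ be a real Hilbert space, and consider the minimization of

$$Q(u)=\tfrac12\langle u-\hat u,\,A(u-\hat u)\rangle ,\qquad u\in H .$$

The assumptions are:

- $A$ is bounded and selfadjoint, with $\operatorname{sp}A\subset[m,1]$, $m>0$. In other words, $mI\le A\le I$.
- $A=A_1+A_2$, where $A_2$ is compact and $p(A_1)=0$ for a real polynomial $p(t)=1+a_1t+\dots+a_Nt^N$, $N\ge1$.

In [3] it is also assumed that $A_1>0$ and $A_2\ge0$ are selfadjoint. We shall not use this.

Write $g_n=A(u_n-\hat u)$ for the gradient at $u_n$. From an arbitrary $u_0\in H$, CGM computes

$$s_0=g_0,\qquad u_{n+1}=u_n+\eta_ns_n,\qquad s_{n+1}=g_{n+1}+\alpha_ns_n .$$

Here $\eta_n$ minimizes $Q(u_n+\eta s_n)$ over real $\eta$, and $\alpha_n$ is determined by $\langle s_{n+1},As_n\rangle=0$. If $g_n=0$, the method stops and all later iterates are set equal to $\hat u$.

We measure errors in the norm $|x|=\big(\tfrac12\langle x,Ax\rangle\big)^{1/2}$, which is equivalent to the norm $\|x\|$ of $H$. Put

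$$e_n=u_n-\hat u,\qquad d_n=|e_n|,\qquad Q_n=Q(u_n)=d_n^2 .$$

Let $\mathcal P_n$ be the set of real polynomials $r$ with $\deg r\le n$ and $r(0)=1$. The classical minimizing property [2], [5] states that

$$e_n=r_n(A)e_0\ \text{ for some } r_n\in\mathcal P_n,\qquad d_n\le|r(A)e_0|\ \text{ for every } r\in\mathcal P_n. \tag{1}$$

In particular, $(d_n)$ is nonincreasing. Property (1) does not involve the decomposition of $A$, and it is also the starting point of both routes described above. Its usual proof is recalled in Remark 2.

**THEOREM.** *Under the above assumptions, $\sqrt[n]{Q_n}\to0$ for every $u_0\in H$.*

*More precisely, for each $\varepsilon\in(0,1)$ there is an integer $M$, independent of $u_0$, such that $Q_{n+N}\le\varepsilon^2Q_n$ for all but at most $M$ indices $n$, and*

$$Q_n\le\varepsilon^{\,2(\lfloor n/N\rfloor-M)}\,Q_0,\qquad n=0,1,\dots \tag{2}$$

The proof rests on one inequality. Whenever $d_n>0$, let $y_n=p(A)e_n/d_n$.

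**LEMMA.** *If $k<n$ and $d_n>0$, then*

$$|y_n-y_k|\ \ge\ \frac m2\cdot\frac{d_{n+N}}{d_n}.$$

**Proof.** Since $(1-t)r_k(t)$ belongs to $\mathcal P_n$, property (1) shows that $u_n$ is at least as good as one gradient step from $u_k$:

$$Q_n\le Q(u_k-g_k)=Q_k-\|g_k\|^2+\tfrac12\langle g_k,Ag_k\rangle\le Q_k-\tfrac12\|g_k\|^2\le(1-m)Q_k .$$

The last inequality holds because $2Q_k=\langle g_k,A^{-1}g_k\rangle\le\|g_k\|^2/m$. Thus $d_n\le(1-m/2)\,d_k$.

The polynomial

$$q=p\cdot\Big(\frac{r_n}{d_n}-\frac{r_k}{d_k}\Big)$$

has degree at most $n+N$ and satisfies

$$q(A)e_0=y_n-y_k,\qquad q(0)=\frac1{d_n}-\frac1{d_k}\ge\frac m{2d_n}.$$

Applying (1) to $q/q(0)\in\mathcal P_{n+N}$ gives $|y_n-y_k|\ge q(0)\,d_{n+N}$, and the claim follows. Q.E.D.

**Proof of the Theorem.** The operator $p(A)=p(A_1+A_2)-p(A_1)$ is compact, since every term left after expansion has a factor $A_2$. So $\{p(A)x:|x|\le1\}$ can be covered by finitely many sets, say $M$, of diameter at most $m\varepsilon/2$ in the norm $|\cdot|$. These sets do not depend on $u_0$, and they cover all the points $y_n$.

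Call an index $n$ *slow* if $d_{n+N}>\varepsilon d_n$. This forces $d_n>0$. If $k<n$ are both slow, the Lemma gives $|y_n-y_k|>m\varepsilon/2$, so no set of the cover contains both $y_k$ and $y_n$. Therefore at most $M$ indices are slow.

Let $j=\lfloor n/N\rfloor$. At least $j-M$ of the indices $0,N,\dots,(j-1)N$ are not slow. By monotonicity,

$$d_n\le d_{jN}\le\varepsilon^{\,j-M}d_0 ,$$

which is (2). Hence $\limsup\sqrt[n]{Q_n}\le\varepsilon^{2/N}$ for every $\varepsilon\in(0,1)$. Q.E.D.

The same count thus gives both the theorem of [3] and its Lemma 1, namely $Q_{n+N}/Q_n\to0$ when the method does not terminate. For $N=1$ this reads $Q_{n+1}/Q_n\to0$. Estimate (2) also shows that $\sqrt[n]{Q_n/Q_0}\to0$ uniformly in $u_0\neq\hat u$. This uniformity is not stated in [3], although it can be reached by the spectral route as well.

**Remark 1.** Once (1) is known, the inner product serves only to estimate one gradient step. The argument therefore works in any real normed space. Let $A$ be a bounded operator on such a space, with $p(A)$ compact for some $p\in\mathcal P_N$, and suppose that $\|I-\tau A\|\le\theta<1$ for some real $\tau$. Define $e_n$ to be a vector of least norm $d_n$ in the finite-dimensional affine space $\{r(A)e_0:r\in\mathcal P_n\}$. The polynomial $(1-\tau t)r_k(t)$ gives $d_n\le\theta d_k$ for $k<n$. The rest of both proofs holds for $Q_n=d_n^2$, with $1-\theta$ in place of $m/2$.

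**Remark 2.** For completeness, here is the standard verification of (1). Let $K_0=\{0\}$ and $K_n=\operatorname{lin}\{g_0,Ag_0,\dots,A^{n-1}g_0\}$. We show by induction on $n\ge1$ that, if $g_0,\dots,g_{n-1}$ are nonzero, then

$$s_0,\dots,s_{n-1}\ \text{is a basis of }K_n,\qquad As_{n-1}\perp K_{n-1},\qquad g_n\perp K_n .$$

For $n=1$ this follows from $s_0=g_0$ and the choice of $\eta_0$. Suppose it holds up to $n$, and let $g_n\ne0$. The three assertions for $n+1$ follow in turn.

- The vector $g_n=g_0+A(u_n-u_0)$ lies in $K_{n+1}$ and is orthogonal to $K_n$. Hence $s_n\in K_{n+1}\setminus K_n$, and $s_0,\dots,s_n$ is a basis of $K_{n+1}$.
- For $z\in K_{n-1}$ we have $\langle As_n,z\rangle=\langle g_n,Az\rangle+\alpha_{n-1}\langle As_{n-1},z\rangle=0$. Also $As_n\perp s_{n-1}$ by the choice of $\alpha_{n-1}$. Hence $As_n\perp K_n$.
- The vector $g_{n+1}=g_n+\eta_nAs_n$ is then orthogonal to $K_n$. It is orthogonal to $s_n$ by the choice of $\eta_n$. Hence $g_{n+1}\perp K_{n+1}$.

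Consequently $u_n\in u_0+K_n$, and $Q(u_n+z)=Q_n+|z|^2\ge Q_n$ for all $z\in K_n$. Since $g_0=Ae_0$, we have $e_0+K_n=\{r(A)e_0:r\in\mathcal P_n\}$, and (1) follows. For $n=0$, and after termination, (1) is immediate.
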